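\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prc}[thm]{Procedure}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\epsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\hf}{\tfrac12}

\title{A primal-dual interior-point method capable of solving linear programs\\ with random inequality signs in $\tilde O(n^{1/4})$ expected iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.}
We study linear programs with $m$ inequalities in $n$ variables in the sign-invariant model, where the coefficients are arbitrary and each inequality is reversed independently with probability $1/2$. Our interior-point method follows a penalty-barrier path after giving random weights to a random subset of the constraints. For normalized data and an accuracy $\eps=2^{-L}\le1/\max\{m,10\}$, it either certifies that no feasible point has norm at most $1/\eps$, or finds an $\eps$-feasible point whose objective value exceeds that of any such feasible point by at most $\eps$. For all coefficients, the expected number of iterations is $O(r^{1/4}L^{9/4}\log^{3/2}m)$, where $r=\min\{m,n\}$. At inverse polynomial accuracy this is, up to logarithms, the square root of the usual worst-case bound. If the constraints are independent samples from any centrally symmetric distribution, their number is uniform on $\{2,\ldots,\bar m\}$ and $\eps\le1/\bar m$, the expectation is only $O(L^2\log^{3/2}\bar m)$. An iteration takes two factorizations and $O(\log m)$ solves in exact arithmetic. Both averages include the infeasible and the unbounded programs.}

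\section{Introduction}

An optimization method should recognize an infeasible problem as efficiently as it solves a feasible one. Byrd, Curtis and Nocedal \cite{BCN} and Burke, Curtis and Wang \cite{BCW} obtained superlinear convergence to infeasible stationary points for SQP methods. Dai, Liu and Sun \cite{DLS} pursued the same goal for interior-point methods. They eliminated the slack variables of a barrier augmented Lagrangian in closed form, obtained a two-parameter system that covers feasible and infeasible problems, and suggested linear programming as a further topic. Their rates are local and do not bound the total number of iterations.

For general linear programs, that number is governed by a square root. Path following takes $O(\sqrt m)$ iterations per digit of accuracy \cite{Ren}, and Lee and Sidford \cite{LS} replaced $m$ by the rank, up to logarithmic factors. Smaller exponents are known for structured problems such as unit capacity flows \cite{KLS} and M-matrices \cite{Vla}. Recent progress on the total arithmetic cost \cite{MM} concerns a different measure. In practice the number of iterations grows very slowly with the size, and several attempts have been made to explain this by averaging.

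Mizuno, Todd and Ye \cite{MTY} anticipated $O(n^{1/4})$ iterations per digit in a narrow neighborhood of the central path and $O(\log n)$ in a wide one. Their argument treats the scaled data as freshly random in every iteration, so it is a heuristic. The rigorous analyses in \cite{AJPY,DST} control the number of digits needed and retain the square root. For the simplex method, polynomial average bounds were proved in the \emph{sign-invariant model} \cite{AKS,AM,Todd}, in which only the directions of the inequalities are random. Dedieu, Malajovich and Shub \cite{DMS} bounded the average total curvature of the central path in this model (see also \cite{DSV}), but did not derive an iteration bound.

The aim of this paper is to prove bounds of the two anticipated orders in the sign-invariant model. We consider
\begin{equation}\label{lp}
\min\ g^Tx\qquad\text{s.t.}\quad \sigma_ic_i(x)\le0,\quad i\in\I=\{1,\ldots,m\},
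\end{equation}
where $x\in\Re^n$, $m\ge2$, $c(x)=Ax-b$, the rows of $A$ are $a_i^T$, and $\sigma\in\{-1,1\}^m$. Throughout, the data are scaled and the accuracy is chosen so that
\begin{equation}\label{norm}
\|g\|\le1,\qquad\|(a_i,b_i)\|\le1\ \ (i\in\I),\qquad\eps=2^{-L}\le1/\max\{m,10\}
\end{equation}
with an integer $L$. No rank, general position or conditioning assumption is made.

For every $\sigma$, our method ends with a certificate of infeasibility or of approximate optimality, valid in the ball of radius $1/\eps$. For uniformly random $\sigma$, Theorem \ref{main1} bounds the expected number of iterations by $O(r^{1/4}L^{9/4}\log^{3/2}m)$, where $r=\min\{m,n\}$. If the rows are moreover independent and identically distributed, Theorem \ref{main2} gives $O(L^2\log^{3/2}\bar m)$ on average over $m\le\bar m$. When $1/\eps$ is polynomial in the size, these bounds are $\tilde O(r^{1/4})$ and polylogarithmic. As in \cite{AKS,AM,Todd}, all sign patterns are counted, and for generic data most of them are infeasible or unbounded. The results are thus to a large extent about the rapid detection of these cases. We claim no improvement for the average over programs with a finite optimum alone.

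The starting point is the quadratic equation for a slack variable in \cite{DLS}. Its second root, which is discarded there, belongs to the reversed inequality. Hence one algebraic system contains the paths of all $2^m$ programs \eqref{lp}. An orthogonality relation of the type found by Varchenko \cite{Var} then turns averages over paths into averages over subsets of the constraints, and the speed of a path is controlled by the correlations among the edge directions at a random subset. These correlations can be large, and our main device is to suppress them by random weights. If a fraction $\pi$ of the constraints receives log-uniform weights, the speed is $\tilde O(\pi^{-1/2})$ for every matrix. The weights change the problem, so we solve a relaxed and a tightened version and compare the two. The comparison succeeds with constant probability once $\pi$ is about $r^{-1/2}$, and in the sampled model once $\pi$ is about $1/L$.

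Section 2 derives the weighted system, and Section 3 describes the algorithm. Its termination and correctness are proved in Section 4 and the average bounds in Section 5. Section 6 concludes.

All constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $L$ and $\log m$. The norm $\|\cdot\|$ is Euclidean or spectral, $e_i$ is a coordinate vector, $\mathbf 1$ is the vector of ones, and $\circ$ is the componentwise product. For $S\subseteq\I$, the sets $S+k$, $S-k$ and $S\triangle k$ are obtained by adding, removing and toggling $k$. The distance between two sets is the size of their symmetric difference, and $M_S$ is a principal submatrix, with $\det M_\emptyset=1$.

\section{A weighted primal-dual system for linear programs}

Let $t,\rho>0$, and give constraint $i$ two weights $0<\kappa_i^-<\kappa_i^+\le1$, which apply on its satisfied and its violated side. Put $\Delta_i=\kappa_i^+-\kappa_i^-$ and
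\[
Q^-(x)=\frac t2(\|x\|^2+1)+\frac12\sum_{i}\kappa_i^-c_i(x)^2,\qquad
Q(x)=Q^-(x)+\frac12\sum_{i}\Delta_i\max\{0,\sigma_ic_i(x)\}^2 .
\]
The value
\begin{equation}\label{V}
V=\min_x\ \{g^Tx+Q(x)/\rho\}
\end{equation}
is nondecreasing in every weight and nonincreasing in $\rho$. We smooth \eqref{V} by the barrier augmented Lagrangian of \cite{DLS} with a zero multiplier estimate,
\[
\rho g^Tx+Q^-(x)-\rho\beta\sum_i\ln y_i+\frac12\sum_i\Delta_i(\sigma_ic_i(x)+y_i)^2,\qquad\beta>0.
\]
In terms of $\lambda_i=\Delta_i(c_i(x)+\sigma_iy_i)$, stationarity in $y_i$ gives
\[
\lambda_i=\frac{\Delta_i}2\Big[c_i(x)+\sigma_i\sqrt{c_i(x)^2+4\rho\beta/\Delta_i}\Big].
\]
Thus $\sigma_i$ only selects a root of $\lambda_i(\lambda_i/\Delta_i-c_i(x))=\rho\beta$. Write $\Delta=\diag(\Delta_i)$, $K^-=\diag(\kappa_i^-)$ and $G=tI+A^TK^-A$. Stationarity in $x$ gives
\[
x=x(\lambda):=G^{-1}(A^TK^-b-\rho g-A^T\lambda).
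\]
We have $\Delta^{-1}\lambda-c(x(\lambda))=M\lambda+\sqrt{\rho\beta}\,q$, where
\begin{equation}\label{Mq}
M=\Delta^{-1}+AG^{-1}A^T\succeq I,\qquad q=-c(x(0))/\sqrt{\rho\beta}.
\end{equation}
With $w=\lambda/\sqrt{\rho\beta}$, the stationarity conditions become
\begin{equation}\label{sys}
w\circ(Mw+q)=\mathbf 1,\qquad\sigma\circ w>0 .
\end{equation}
Neither $M$ nor $q$ depends on $\sigma$. We call $\hat w$ \emph{$\eta$-centered} if $\sigma\circ\hat w>0$ and $\|\hat w\circ(M\hat w+q)-\mathbf 1\|\le\eta$.

\begin{lem}\label{basic}
(1) For every $\sigma$, system \eqref{sys} has a unique solution $w$, which is smooth in $(M,q)$.\\
(2) If $\hat w$ is $\frac15$-centered, then $|\ln(w_i/\hat w_i)|\le\frac14$ for all $i$.\\
(3) If $\hat w$ is $\frac15$-centered, $\lambda=\sqrt{\rho\beta}\,\hat w$, $x=x(\lambda)$ and $u=\lambda/\rho$, then for all $x'\in\Re^n$,
\begin{equation}\label{dual}
g^Tx+Q(x)/\rho\le V+2m\beta,\qquad V-2m\beta\le g^Tx'+u^Tc(x')+Q^-(x')/\rho .
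\end{equation}
\end{lem}
\begin{proof}
(1) The solutions are the stationary points of $\hf w^TMw+q^Tw-\sum_i\ln(\sigma_iw_i)$. This function has compact level sets and a positive definite Hessian.

(2) Let $\xi_i=w_i/\hat w_i$, $s_i=(\xi_i-1)/\sqrt{\xi_i}$ and $\zeta=\hat w\circ(M\hat w+q)-\mathbf 1$. Then
\[
0\le(w-\hat w)^TM(w-\hat w)=-\|s\|^2-\sum_i\zeta_is_i\sqrt{\xi_i}.
\]
As $\sqrt{\xi_i}\le1+|s_i|$, we get $\|s\|\le(1+\|s\|)/5$. Hence $|\ln\xi_i|\le|s_i|\le1/4$.

(3) The point $x$ minimizes $\mathcal L(x')=\rho g^Tx'+Q^-(x')+\lambda^Tc(x')-\hf\lambda^T\Delta^{-1}\lambda$. Since $\sigma\circ\lambda>0$, we have $\mathcal L(x')\le\rho g^Tx'+Q(x')$ for all $x'$, so $\mathcal L(x)\le\rho V$. Centrality gives $0<\lambda_i(\lambda_i/\Delta_i-c_i(x))\le2\rho\beta$, and in particular $\sigma_ic_i(x)\le|\lambda_i|/\Delta_i$. Therefore
\[
\rho V\le\rho g^Tx+Q(x)\le\mathcal L(x)+\sum_i\lambda_i(\lambda_i/\Delta_i-c_i(x))\le\mathcal L(x)+2m\rho\beta .
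\]
Both inequalities follow.
\end{proof}

\section{Our algorithm}

The inner algorithm follows the solution of \eqref{sys} for given weights. The outer algorithm draws the weights and tests for termination. We use the constants
\begin{equation}\label{par}
\theta=\eps^{15},\quad t_*=\eps^{13},\quad\beta_*=\eps^3,\quad\rho^{(1)}=\eps^9,\quad\rho^{(2)}=\eps^8,\quad T=20L .
\end{equation}

\subsection{A corrector for long steps}

We need a corrector that succeeds whenever each component of the solution changes by at most a fixed small factor, however many components change. We keep the Newton matrix fixed and clip the argument of the square root in the closed-form slack. The clipping plays the role of the quadratic extension of the barrier in \cite{KLS}. Let $\phi(s)_i=\sqrt{4+\min\{s_i^2,1\}}$.

\begin{prc}\label{corr} (The corrector for $(M,q)$ at $\hat w$)
Let $\hat W=\diag(\hat w)$, $N=\hat WM\hat W$ and $s=0$. Repeat $\lceil\log_2(40\sqrt m)\rceil$ times:
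\[
\text{solve }\ (I+N)\xi=\phi(s)-\hat Wq,\qquad\text{replace $s$ by }\ s^+=2\xi-\phi(s).
\]
If $\hat W\xi$ is $\frac1{10}$-centered, accept it as the new $\hat w$. Otherwise reject it.
\end{prc}

An \emph{iteration} is one call of Procedure \ref{corr}, accepted or not. By the Woodbury formula, it needs two factorizations of matrices $tI+A^TDA$ with positive diagonal $D$, and $O(\log m)$ solves with them.

\begin{lem}\label{corrlem}
If $\sigma\circ\hat w>0$ and the solution of \eqref{sys} satisfies $|\ln(w_i/\hat w_i)|\le0.3$ for all $i$, then Procedure \ref{corr} accepts.
\end{lem}
\begin{proof}
The map $\phi$ has Lipschitz constant $1/\sqrt5<1/2$, and $\|2(I+N)^{-1}-I\|\le1$. So $s\mapsto s^+$ is a contraction with factor $1/2$. Let $s_i^*=w_i/\hat w_i-\hat w_i/w_i$. Then $|s_i^*|\le2\sinh0.3<0.61$ and $\phi(s^*)_i=w_i/\hat w_i+\hat w_i/w_i$, so $s^*$ is the fixed point by \eqref{sys}. In the last repetition, both $s$ and $s^+$ are within Euclidean distance $1/20$ of $s^*$, and so lie in $[-1,1]^m$. Now $\xi=(\phi(s)+s^+)/2>0$ and $N\xi+\hat Wq=(\phi(s)-s^+)/2$. The residual of $\hat W\xi$ is therefore $(s-s^+)\circ(s+s^+)/4$, whose norm is at most $1/20$.
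\end{proof}

\subsection{The framework of our algorithm}

The inner algorithm reduces first $t$ and then $\beta$. Each phase is a family of systems \eqref{sys} indexed by $\tau\in[0,T]$:
\begin{description}
\item[Phase I.] $M$ is given by \eqref{Mq} with $t=e^{T-\tau}t_*$, and $q$ is replaced by $0$.
\item[Phase II.] $M$ and $q$ are given by \eqref{Mq} with $t=t_*$ and $\beta=e^{2(T-\tau)}\beta_*$.
\end{description}
To \emph{process} an interval of $\tau$, we call Procedure \ref{corr} for the system at its right endpoint. If the result is rejected, we process the left half of the interval and then the right half.

\begin{alg}\label{inner} (The inner algorithm for given weights and $\rho$)
Set $\hat w_i=\sigma_i\sqrt{\Delta_i}$. Process $[0,1],\ldots,[T-1,T]$ in Phase I, and then in Phase II. Return $x=x(\lambda)$ and $u=\lambda/\rho$, where $\lambda=\sqrt{\rho\beta_*}\,\hat w$.
\end{alg}

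The termination test uses the dual bound
\[
D(u)=\min_{\|x'\|\le1/\eps}\{g^Tx'+u^Tc(x')\}=-b^Tu-\|g+A^Tu\|/\eps .
\]

\begin{alg}\label{outer} (The algorithm for problem \eqref{lp})
\begin{description}
\item[Step 1] Set $l:=1$.
\item[Step 2] Let $\pi=2^{-l}$. Put each $i\in\I$ into a set $J$ independently with probability $\pi$. For $i\in J$, let $\varkappa_i=\theta^{U_i}$, where the $U_i$ are independent and uniform on $(0,1)$. For $i\notin J$, let $(\kappa_i^-,\kappa_i^+)=(\theta,1)$.
\item[Step 3] (Relaxed problem.) Run Algorithm \ref{inner} with $\rho=\rho^{(1)}$ and $(\kappa_i^-,\kappa_i^+)=(\theta,\varkappa_i)$ for $i\in J$. Keep its $u$. If $D(u)>1/\eps$, return $u$ and stop.
\item[Step 4] (Tightened problem.) Run Algorithm \ref{inner} with $\rho=\rho^{(2)}$ and $(\kappa_i^-,\kappa_i^+)=(\varkappa_i,1)$ for $i\in J$. Keep its $x$. If $\|\max\{0,\sigma\circ c(x)\}\|\le\eps$ and $g^Tx\le D(u)+\eps$, return $(x,u)$ and stop. Otherwise set $l:=l+1$ and go to Step 2.
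\end{description}
\end{alg}

\section{Global convergence}

In this section $\sigma$ is arbitrary. We first specify the two outcomes.

\begin{defi}\label{out}
Let $\sigma\circ u\ge0$. The vector $u$ is an $\eps$-certificate of infeasibility if $u^Tc(x')>0$ whenever $\|x'\|\le1/\eps$. The pair $(x,u)$ is an $\eps$-solution if $\|\max\{0,\sigma\circ c(x)\}\|\le\eps$ and $g^Tx\le D(u)+\eps$.
\end{defi}

In the first case no feasible point has norm at most $1/\eps$. In the second, $g^Tx\le g^Tx'+\eps$ for every feasible $x'$ of norm at most $1/\eps$. If \eqref{lp} has an optimal solution $x^*$ in this ball, with multiplier $u^*$, then only the second case can occur, and $-\eps\|u^*\|\le g^T(x-x^*)\le\eps$.

\subsection{Global convergence of the inner algorithm}

In either phase, let $w=w(\tau)$ solve \eqref{sys}, let $W=\diag(w)$, and let $\delta=W^{-1}\dot w$ be the logarithmic velocity. In Phase I we have $0\preceq\dot M=tAG^{-2}A^T\preceq M$, and in Phase II we have $\dot q=q$. Differentiation of \eqref{sys} gives
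\begin{align}
\delta&=-(I+WMW)^{-1}W\dot Mw&&\text{in Phase I},\label{v1}\\
\delta&=2(I+WMW)^{-1}WMw-\mathbf 1&&\text{in Phase II}.\label{v2}
\end{align}

\begin{lem}\label{count}
Let $\rho\in\{\rho^{(1)},\rho^{(2)}\}$. Each phase of Algorithm \ref{inner} ends with a $\frac1{10}$-centered point, and its number $\mathcal N$ of iterations satisfies
\[
\mathcal N^4=O\Big(T^3\int_0^T(1+\|\delta\|_\infty^4)\,d\tau\Big).
\]
Moreover, $\|\delta\|\le\sqrt m$ for all $\tau$.
\end{lem}
\begin{proof}
Put $N=WMW$. In Phase I, $w^TMw=m$, so \eqref{v1} gives $\delta^T(I+N)\delta\le(m\,\delta^TN\delta)^{1/2}$ and $\|\delta\|^2\le m/4$. In Phase II, $\delta=(I+N)^{-1}(N-I)\mathbf 1$, so $\|\delta\|\le\sqrt m$.

Each phase starts at a $\frac15$-centered point. In Phase I the initial residual is $\hat w\circ AG^{-1}A^T\hat w$, of norm at most $m^{3/2}e^{-T}/t_*\le1/5$. At the end of Phase I, $\|\hat w\|^2\le\hat w^TM\hat w\le2m$. Also $\|x(0)\|\le(m+1)/t_*$, so $\|c(x(0))\|\le2m^{3/2}/t_*$. The change to Phase II therefore adds at most $3m^2e^{-T}/(t_*\sqrt{\rho\beta_*})\le3\eps^{-21}e^{-T}\le1/10$ to the norm of the residual.

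Consequently, whenever an interval is processed, $\hat w$ is $\frac15$-centered at its left endpoint. By Lemmas \ref{basic}(2) and \ref{corrlem}, a rejection implies $\int\|\delta\|_\infty>1/20$ over the interval. If its length is $2^{-j}$, H\"older's inequality gives $\int\|\delta\|_\infty^4>8^j/20^4$. Let $\mathcal J=\int_0^T\|\delta\|_\infty^4$. The intervals of one length do not overlap, so the number of rejections is at most
\[
\sum_{j\ge0}\min\{2^jT,\ 20^4\,8^{-j}\mathcal J\}=O(T^{3/4}\mathcal J^{1/4}).
\]
Finally, $\mathcal N$ equals $T$ plus twice the number of rejections.
\end{proof}

\subsection{Global convergence of the whole algorithm}

Let $V_1$ and $V_2$ be the values \eqref{V}, with $t=t_*$, of the problems in Steps 3 and 4.

\begin{thm}\label{global}
An outer iteration in which $V_2\le V_1$ stops Algorithm \ref{outer}. For every $\sigma$, the algorithm stops with probability one, after $O(\sqrt m\,L\log m)$ iterations in expectation. Its output is always an $\eps$-certificate of infeasibility or an $\eps$-solution.
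\end{thm}
\begin{proof}
We always have $\sigma\circ u>0$. The output of Step 3 is a certificate because $g^Tx'\le1/\eps$ on the ball, and the test in Step 4 is Definition \ref{out}.

In the relaxed problem, $Q^-(x')\le\hf(t_*+m\theta)(\eps^{-2}+1)\le2\eps^{11}$ on the ball. Since $2m\beta_*\le2\eps^2$, \eqref{dual} gives $D(u)\ge V_1-4\eps^2$. Suppose that $V_2\le V_1$ and that Step 3 does not stop. For the tightened problem, \eqref{dual} gives
\[
g^Tx+Q(x)/\rho^{(2)}\le V_2+2\eps^2\le D(u)+\eps\le2/\eps .
\]
In particular $g^Tx\le D(u)+\eps$. All weights $\kappa_i^+$ of this problem equal $1$, so
\[
\hf\|\max\{0,\sigma\circ c(x)\}\|^2\le Q(x)-\hf t_*\|x\|^2\le2\eps^7+\eps^8\|x\|-\hf\eps^{13}\|x\|^2\le2\eps^7+\hf\eps^3\le\hf\eps^2 .
\]
Hence Step 4 stops.

If $J=\emptyset$, then $V_2\le V_1$ because $\rho^{(2)}>\rho^{(1)}$. As $\PP(J\ne\emptyset)\le m2^{-l}$, the expected number of outer iterations is $O(\log m)$. By Lemma \ref{count}, each takes $O(\sqrt m\,L)$ iterations.
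\end{proof}

\section{Average complexity}

The following assumption is in force throughout this section.

\begin{ass}\label{signs}
The vector $\sigma$ is uniform on $\{-1,1\}^m$ and independent of $(A,b,g)$ and of the random choices in Step 2.
\end{ass}

Sections 5.1 and 5.2 bound the cost of one outer iteration. Section 5.3 bounds the probability that it does not stop the algorithm, and Section 5.4 combines the two estimates. The data $(A,b,g)$ are fixed until Theorem \ref{main2}.

\subsection{The average speed of the paths}

Fix the weights, the phase and $\tau$. Let $v_i=M^{1/2}e_i$, and let $\Pi_S$ be the orthogonal projector onto the span of $\{v_i:i\in S\}$. For $k\notin S$, put
\[
\ell_{S,k}=\|(I-\Pi_S)v_k\|=(\det M_{S+k}/\det M_S)^{1/2},\qquad d_{S,k}=d_{S+k,k}=(I-\Pi_S)v_k/\ell_{S,k}.
\]
Every set $S$ thus has $m$ unit \emph{edge directions} $d_{S,k}$, and we define
\[
B_S=\sum_{k\in\I}d_{S,k}d_{S,k}^T .
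\]
These objects do not depend on $\sigma$. With the solution $w$ of \eqref{sys} we associate $z=M^{1/2}w$ and the vector $\psi=\psi_\sigma$, indexed by subsets of $\I$, with entries
\[
\psi(S)=\Big(\frac{\det M_S}{\det(I+WMW)}\Big)^{1/2}\prod_{i\in S}w_i .
\]
Note that $\psi(S+k)=w_k\ell_{S,k}\psi(S)$ for $k\notin S$.

Part (1) of the next lemma is an analogue, with a quadratic term, of \cite[Theorem 3.1]{Var}. The averaging formula behind part (3) is known from determinantal sampling (see \cite{MDK}).

\begin{lem}\label{orth}
(1) The $2^m$ vectors $\psi_\sigma$ form an orthonormal basis.\\
(2) $\psi(S)(I-\Pi_S)z=\sum_{j\notin S}\psi(S+j)d_{S,j}$. If $q=0$, then $\psi(S)z=\sum_{j\in\I}\psi(S\triangle j)d_{S,j}$.\\
(3) For $\zeta\in\Re^m$, the $k$th entry of $(I+WMW)^{-1}WM^{1/2}\zeta$ is $\sum_{S\not\ni k}\psi(S)\psi(S+k)\,d_{S,k}^T\zeta$.
\end{lem}
\begin{proof}
(1) For the solutions $w,w'$ belonging to $\sigma,\sigma'$, we have $\sum_S\det M_S\prod_{i\in S}w_iw_i'=\det(I+WW'M)$. For $\sigma=\sigma'$ this shows $\|\psi_\sigma\|=1$. For $\sigma\ne\sigma'$, subtracting the two systems gives $M(w-w')=-(WW')^{-1}(w-w')$ with $w\ne w'$, so the determinant vanishes.

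(2) The first identity follows from $z=\sum_jw_jv_j$. The vectors $d_{S,j}/\ell_{S-j,j}$ $(j\in S)$ form the basis dual to $\{v_j:j\in S\}$. If $q=0$, then $v_j^Tz=1/w_j$, and so $\psi(S)\Pi_Sz=\sum_{j\in S}\psi(S-j)d_{S,j}$. Adding the two identities gives the claim.

(3) Let $C=I+\sum_iw_i^2v_iv_i^T$. Expand $\det(C+s\zeta\zeta^T)$ by the Cauchy--Binet formula and compare the coefficients of $s$. This gives $\zeta^TC^{-1}\zeta=\sum_S\psi(S)^2\|(I-\Pi_S)\zeta\|^2$ for all $\zeta$, that is, $C^{-1}=\sum_S\psi(S)^2(I-\Pi_S)$. Since $(I+WMW)^{-1}WM^{1/2}=WM^{1/2}C^{-1}$, the entry in question is $w_kv_k^TC^{-1}\zeta$, which is the stated sum.
\end{proof}

\begin{lem}\label{speed}
Let $p\ge1$ be an integer, and let $\Lambda_S$ be the maximum of $\|B_{S'}\|$ over the sets $S'$ within distance $p+1$ of $S$. If $S$ is a uniformly random subset of $\I$, then for every $k$,
\[
(\E_\sigma\,\delta_k^{2p})^{1/(2p)}\le1+2\sqrt{8p}\,(\E_S\,\Lambda_S^p)^{1/(2p)} .
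\]
\end{lem}
\begin{proof}
Let $Z$ be a symmetric matrix indexed by subsets, whose nonzero entries join sets at distance one. Suppose that its rows within distance $p$ of $S$ have squared norm at most $\Lambda$. We claim that
\begin{equation}\label{walk}
\|Z^pe_S\|^2\le(4p\Lambda)^p .
\end{equation}
On the ball of radius $p$ about $S$, write $Z=Z_++Z_+^T$, where $Z_+$ moves away from $S$. A set in this ball has at most $p$ neighbors closer to $S$. By Cauchy--Schwarz, $\|Z_+f\|^2\le p\sum_{S',S''}Z(S',S'')^2f(S'')^2\le p\Lambda\|f\|^2$. This proves \eqref{walk}.

\emph{Phase I.} Let $P=M^{-1/2}\dot MM^{-1/2}$, so that $\|P\|\le1$. By \eqref{v1} and Lemma \ref{orth}(3), $\delta_k=-\sum_{S\not\ni k}\psi(S)\psi(S+k)\,d_{S,k}^TPz$. The Cauchy--Schwarz and Jensen inequalities give
\[
\delta_k^{2p}\le\sum_S\psi(S)^2(d_{S,k}^TPz)^{2p}.
\]
Fix $S$, put $\zeta=Pd_{S,k}$, and define $Z(S',S'\triangle j)=\zeta^Td_{S',j}$. Row $S'$ has squared norm $\zeta^TB_{S'}\zeta\le\|B_{S'}\|$. By Lemma \ref{orth}(2), $Z\psi_\sigma=(\zeta^Tz_\sigma)\psi_\sigma$ for all $\sigma$. Lemma \ref{orth}(1) and \eqref{walk} now yield
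\[
\sum_\sigma\psi_\sigma(S)^2(\zeta^Tz_\sigma)^{2p}=\|Z^pe_S\|^2\le(4p\Lambda_S)^p .
\]
Summing over $S$ and dividing by $2^m$, we get $\E_\sigma\delta_k^{2p}\le\E_S(4p\Lambda_S)^p$.

\emph{Phase II.} Define $Y(S,S+j)=d_{S,k}^Td_{S,j}$ for $k\notin S$ and $j\notin S+k$, with all other entries zero. By \eqref{v2} and Lemma \ref{orth}(2),(3),
\[
\delta_k=2\sum_{S\not\ni k}\psi(S+k)\big[\psi(S+k)+(Y\psi)(S)\big]-1,\qquad\text{so}\quad|\delta_k|\le1+2\|Y\psi\|.
\]
Let $Z=|Y|+|Y|^T$, with entrywise absolute values. By Jensen's inequality and Lemma \ref{orth}(1),
\[
\E_\sigma\|Y\psi\|^{2p}\le2^{-m}\tr(Y^TY)^p\le2^{-m}\tr Z^{2p}=\E_S\|Z^pe_S\|^2 .
\]
It remains to bound the rows of $Z$, which vanish when $k\in S$. For $k\notin S$ and $j\in S$, the vectors $d_{S-j,j}$, $d_{S-j,k}$, $d_{S+k,j}$ and $d_{S+k,k}$ lie in the range of $\Pi_{S+k}-\Pi_{S-j}$, which is a plane. Moreover $d_{S+k,k}\perp d_{S-j,j}$ and $d_{S+k,j}\perp d_{S-j,k}$. Hence $|Y(S-j,S)|=|d_{S+k,k}^Td_{S+k,j}|$, and row $S$ of $Z$ has squared norm at most $\|B_S\|+\|B_{S+k}\|$. Now \eqref{walk} gives $\|Z^pe_S\|^2\le(8p\Lambda_S)^p$.
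\end{proof}

\subsection{The average complexity of the inner algorithm}

For fixed weights, $\|B_S\|$ can be of order $m$. The next lemma shows how random weights prevent this. It is related in spirit to the uniform sampling bounds of \cite{CLM}. Here, however, the normalization of each vector depends on the whole sample, so the vectors are not independent.

\begin{lem}\label{bath}
Let $a_1,\ldots,a_m$ be any vectors and $H=H_0+\sum_j\kappa_ja_ja_j^T\succ0$, where $H_0\succeq0$ is fixed. Suppose that the $\kappa_j\in[\theta,1]$ are independent, and that each law dominates the measure $\nu\,dy/y$ on $[\theta,1]$, where $0<\nu\le1$. Put
\[
\omega_j=(1+a_j^TH^{-1}a_j)^{-1},\qquad u_j=\sqrt{\omega_j}\,H^{-1/2}a_j,\qquad B=\sum_ju_ju_j^T .
\]
Then $(\E\tr B^{2h+1})^{1/(2h+1)}\le224\,h\,m^{1/(2h+1)}/\nu$ for every integer $h\ge1$.
\end{lem}
\begin{proof}
Let $\gamma_{jk}=u_j^Tu_k$ and $\alpha_j=\|B^hu_j\|^{1/h}$, so that $\sum_j\alpha_j^{2h}=\tr B^{2h+1}$. Since $\|u_j\|\le1$, H\"older's inequality gives $\|B^iu_j\|\le\alpha_j^i$ for $0\le i\le h$. In particular $\sum_j\gamma_{jk}^2=u_k^TBu_k\le\alpha_k$. Define $\bar\alpha_k\ge\alpha_k$ by $\bar\alpha_k^{2h}=\alpha_k^{2h}+\sum_j\gamma_{jk}^2\alpha_j^{2h-1}$. Then
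\begin{equation}\label{abar}
\sum_k\bar\alpha_k^{2h}\le2\tr B^{2h+1},\qquad\sum_j\gamma_{jk}^2\alpha_j^i\le\bar\alpha_k^{i+1}\quad(0\le i\le2h-1),
\end{equation}
where the second bound follows from the cases $i=0$ and $i=2h-1$ by H\"older's inequality. Put $Y_k=(\kappa_k/\omega_k)\alpha_k^{2h}$. As $\sum_k(\kappa_k/\omega_k)u_ku_k^T\preceq I$, we have
\begin{equation}\label{Ysum}
\sum_kY_k\le\tr B^{2h}.
\end{equation}
Let $\eta_0=1/(24h)$, and let $\E_k$ denote expectation over $\kappa_k$ alone. We shall show that
\begin{equation}\label{key}
\alpha_k^{2h}\le\frac{Y_k}{\eta_0}+\frac{6\,\E_kY_k}{\eta_0\nu}+\frac{\bar\alpha_k^{2h}}8 .
\end{equation}

If $\kappa_k>\eta_0\omega_k$, the first term suffices. Otherwise $[\eta_0\omega_k,2\eta_0\omega_k]\subseteq[\theta,1]$. Replace $\kappa_k$ by any $y$ in this interval, and mark the new quantities by primes. Write $u=u_k$, $\eta=(y-\kappa_k)/\omega_k\in[0,1/(12h)]$ and
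\[
R=(I+\eta uu^T)^{-1/2}=I-suu^T,\qquad0\le s\le\eta/2 .
\]
The Sherman--Morrison formula gives $1\le\omega_j'/\omega_j\le1+\eta\gamma_{jk}^2$. After an orthogonal change of coordinates, which does not affect $Y_k'$, we have $u_j'=(\omega_j'/\omega_j)^{1/2}Ru_j$. Thus $B'=R(B+X)R$ with $X=\sum_j(\omega_j'/\omega_j-1)u_ju_j^T$.

Let $0\le i<h$. By \eqref{abar}, $\|B^iX\|\le\eta\bar\alpha_k^{i+1}$, and so
\[
\|B^iRXR\|\le\|B^iX\|+s\|B^iu\|\,\|X\|\le2\eta\bar\alpha_k^{i+1}.
\]
From $RBR-B=-suu^TBR-sBuu^T$ we get $\|B^i(RBR-B)\|\le\eta\alpha_k^{i+1}$. Hence $\|B^i(B'-B)\|\le3\eta\bar\alpha_k^{i+1}$.

Put $\tilde\alpha=\|(B')^hu\|^{1/h}$. The identity $(B')^h-B^h=\sum_{i<h}B^i(B'-B)(B')^{h-1-i}$ yields
\[
\alpha_k^h\le\tilde\alpha^h+3\eta\sum_{i<h}\bar\alpha_k^{i+1}\tilde\alpha^{h-1-i}\le\tfrac54\tilde\alpha^h+\tfrac14\bar\alpha_k^h .
\]
On the other hand, $Y_k'=(y/\omega_k)\tilde\alpha^{2h}/(1+\eta\|u\|^2)\ge\frac{12}{13}\eta_0\tilde\alpha^{2h}$. Squaring the preceding bound, we obtain
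\[
\alpha_k^{2h}\le\tfrac{25}8\tilde\alpha^{2h}+\tfrac18\bar\alpha_k^{2h}\le4Y_k'/\eta_0+\tfrac18\bar\alpha_k^{2h}.
\]
This holds for all $y$ in an interval that has probability at least $\nu\ln2$ under the law of $\kappa_k$. The infimum of $Y_k'$ over the interval is therefore at most $\E_kY_k/(\nu\ln2)$, and \eqref{key} follows.

Sum \eqref{key} over $k$ and take expectations. By \eqref{abar} and \eqref{Ysum},
\[
\tfrac34\,\E\tr B^{2h+1}\le\frac7{\eta_0\nu}\,\E\tr B^{2h}\le\frac{168h}{\nu}\,m^{1/(2h+1)}(\E\tr B^{2h+1})^{2h/(2h+1)},
\]
where the last step uses H\"older's inequality and $\operatorname{rank}B\le m$.
\end{proof}

\begin{thm}\label{innercost}
With the random weights of Step 3 or Step 4, the number $\mathcal N$ of iterations of Algorithm \ref{inner} satisfies
\[
(\E\,\mathcal N^4)^{1/4}=O\big(\pi^{-1/2}(L\log m)^{3/2}\big).
\]
\end{thm}
\begin{proof}
Fix the phase and $\tau$, and hence $t$. Let $S$ be uniform and independent of the weights. Put $\kappa_i=\kappa_i^+$ for $i\in S$ and $\kappa_i=\kappa_i^-$ otherwise. In both steps the $\kappa_i$ are independent, and each is log-uniform on $[\theta,1]$ with probability $\pi/2$. So both $(\kappa_i)$ and $(\theta/\kappa_i)$ satisfy the hypothesis of Lemma \ref{bath} with $\nu=\pi/(2\ln(1/\theta))$. Let
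\[
K=\diag(\kappa_i),\qquad H=tI+A^TKA,\qquad\hat H=\theta AA^T/t+\theta K^{-1}.
\]
Let $B$ and $\hat B$ be the matrices of Lemma \ref{bath} for $H$ with the vectors $a_i$, and for $\hat H$ with the vectors $e_i$. We claim that
\begin{equation}\label{blocks}
\|B_S\|\le1+\max\{\|B\|,\|\hat B\|\}.
\end{equation}

The norm of $B_S$ is that of the Gram matrix of the $d_{S,k}$, which is block diagonal. Its block on $\I\setminus S$ is the Schur complement of $M_S$ in $M$, scaled to unit diagonal. Its block on $S$ is $M_S^{-1}$, scaled in the same way. By the Woodbury formula, the Schur complement is $(\Delta^{-1}+AH^{-1}A^T)_{\I\setminus S}$, and
\[
M_S^{-1}=(\Delta-\Delta AH^{-1}A^T\Delta)_S,\qquad\theta\hat H^{-1}=K-KAH^{-1}A^TK .
\]
Thus $M_S^{-1}$ is a positive diagonal scaling of $\big(\diag(\kappa_i^+\kappa_i^-/(\theta\Delta_i))+\hat H^{-1}\big)_S$.

Each block is therefore a principal submatrix of $D+X$ scaled to unit diagonal, where $D\succeq I$ is diagonal and $X$ is $AH^{-1}A^T$ or $\hat H^{-1}$. The scaled $D$ has norm at most $1$. The scaled $X$ has norm at most $\|\Omega^{1/2}X\Omega^{1/2}\|$ with $\Omega=\diag((1+X_{ii})^{-1})$, and this norm is $\|B\|$ or $\|\hat B\|$. So \eqref{blocks} holds.

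Take $p=\lceil\ln m\rceil+1$ and $h=p^2$. By \eqref{blocks} and Lemma \ref{bath}, $(\E\|B_S\|^{2h+1})^{1/(2h+1)}=O(h/\nu)$. The quantity $\Lambda_S$ is a maximum of at most $(m+1)^{p+1}\le e^{2h}$ variables, each distributed as $\|B_S\|$. Hence
\[
(\E\Lambda_S^p)^{1/p}\le(\E\Lambda_S^{2h+1})^{1/(2h+1)}=O(p^2/\nu).
\]
Now average Lemma \ref{speed} over the weights. Since $2p\ge4$ and $m^{1/(2p)}\le2$,
\[
(\E\|\delta\|_\infty^4)^{1/4}\le\Big(\sum_k\E\,\delta_k^{2p}\Big)^{1/(2p)}=O(p^{3/2}\nu^{-1/2}).
\]
This bound is uniform in $\tau$. The result follows from Lemma \ref{count}, since $T=O(L)$ and $1/\nu=O(L/\pi)$.
\end{proof}

\subsection{The probability that an outer iteration fails}

Let $\tilde a_i=(a_i,-b_i)$. For $\kappa\in[0,1]^m$, put $\tilde H=t_*I+\sum_i\kappa_i\tilde a_i\tilde a_i^T$, let $H$ be its leading $n\times n$ block, and define
\[
\Psi(\kappa)=-\ln(e_{n+1}^T\tilde H^{-1}e_{n+1})-\ln(g^TH^{-1}g).
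\]
The second term is omitted if $g=0$. We write $\Psi(S)$ when $\kappa$ is the indicator of $S$. The first term then measures how inconsistent the equations $c_i(x)=0$ $(i\in S)$ are, and the second how well their gradients span $g$. Each term is nondecreasing in $S$ and varies by at most
\[
\Gamma=\ln(1+\eps^{-14})=O(L).
\]
Let $\Phi(p)=\E\,\Psi(S)$ when each index belongs to $S$ independently with probability $p$, and put $p_\pm=(1\pm\pi)/2$.

\begin{lem}\label{fail}
In an outer iteration with parameter $\pi$, we have $\PP(V_2>V_1)\le50\,[\Phi(p_+)-\Phi(p_-)]+100\pi$.
\end{lem}
\begin{proof}
Fix $J$. Let $F(y,\rho)$ be the value \eqref{V} with $t=t_*$, weights $(\theta,1)$ outside $J$ and weights $(y,y)$ on $J$. Monotonicity in the weights gives $V_1\ge F(\theta,\rho^{(1)})$ and $V_2\le F(1,\rho^{(2)})$. We join these two problems through
\[
y_j=2^j\theta,\qquad\rho_j=2^{j/15}\rho^{(1)},\qquad j=0,\ldots,15L .
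\]
For $j<15L$, let $Q_j$ be the penalty for $y=y_j$, and let $x_j$ be the minimizer defining $F(y_j,\rho_{j+1})$. Let
\[
s_j=\hf y_j\sum_{i\in J}c_i(x_j)^2\big/Q_j(x_j)
\]
be the share of $J$ in the penalty. Using $x_j$ as a trial point, we get
\[
F(y_{j+1},\rho_{j+1})\le F(y_j,\rho_{j+1})+s_jQ_j(x_j)/\rho_{j+1}.
\]
The function $f=\sqrt{Q_j}$ is convex and differentiable, and $\rho_{j+1}g=-2f(x_j)\nabla f(x_j)$. So for all $x$,
\[
g^Tx+f(x)^2/\rho_j\ge g^Tx_j-2f(x_j)\big(f(x)-f(x_j)\big)/\rho_{j+1}+f(x)^2/\rho_j .
\]
Minimizing the right side over the number $f(x)$ yields
\[
F(y_j,\rho_j)\ge F(y_j,\rho_{j+1})+(1-2^{-1/15})\,Q_j(x_j)/\rho_{j+1}.
\]
As $1-2^{-1/15}>1/25$, the event $V_2>V_1$ requires $s_j>1/25$ for some $j$. Hence
\begin{equation}\label{markov}
\PP(V_2>V_1)\le25\sum_j\E\,s_j .
\end{equation}

We next replace the random signs by a random subset, using a counting argument of the kind found in \cite{AKS,AM}. For $S\subseteq\I\setminus J$, let $\kappa^j$ have entries $1$ on $S$, $y_j$ on $J$ and $\theta$ elsewhere. With the corresponding $\tilde H$, let $Q_{j,S}(x)=\hf(x,1)^T\tilde H(x,1)$. For a fixed point $x$, the rule
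\[
S=\{i\notin J:\ \sigma_i=\operatorname{sign}c_i(x)\},\qquad\operatorname{sign}0=1,
\]
is a bijection between sign patterns on $\I\setminus J$ and subsets of $\I\setminus J$. Under it, $Q_j$ and $Q_{j,S}$ have the same value and gradient at $x$. So $x$ minimizes $g^Tx+Q_j(x)/\rho_{j+1}$ exactly when it minimizes $g^Tx+Q_{j,S}(x)/\rho_{j+1}$, and then the shares agree. All these minimizers are unique. We may therefore compute $\E s_j$ with the quadratic $Q_{j,S}$ and a uniform $S\subseteq\I\setminus J$.

For this quadratic, the minimizer satisfies $(x,1)=z_1+z_2$, where
\[
z_1=\tilde H^{-1}e_{n+1}/(e_{n+1}^T\tilde H^{-1}e_{n+1}),\qquad z_2=(-\rho_{j+1}H^{-1}g,\,0),\qquad z_2^T\tilde Hz_1=0 .
\]
Let $X=y_j\sum_{i\in J}\tilde a_i\tilde a_i^T\preceq\tilde H$. By Cauchy--Schwarz,
\[
s_j\le\frac{z_1^TXz_1}{z_1^T\tilde Hz_1}+\frac{z_2^TXz_2}{z_2^T\tilde Hz_2},
\]
with the second term absent if $g=0$. The passage from $\kappa^j$ to $\kappa^{j+1}$ adds $X$ to $\tilde H$. We have $(\tilde H+X)^{-1}\preceq\tilde H^{-1}-\hf\tilde H^{-1}X\tilde H^{-1}$, and the same inequality holds with $\tilde H$ and $X$ replaced by their leading blocks. Thus $s_j\le2[\Psi(\kappa^{j+1})-\Psi(\kappa^j)]$, and these bounds telescope.

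Replacing the weights $\theta$ by $0$ lowers $\Psi$ by an amount between $0$ and $2m\theta/t_*\le2/m$. Also, all $s_j$ vanish if $J=\emptyset$. Hence
\[
\sum_js_j\le2[\Psi(S\cup J)-\Psi(S)]+(4/m)\,1_{\{J\ne\emptyset\}} .
\]
When $J$ is random, $S\cup J$ and $S$ contain each index independently, with probabilities $p_+$ and $p_-$. Since $\PP(J\ne\emptyset)\le m\pi$, the result follows from \eqref{markov}.
\end{proof}

The next proof adapts the decision tree bound of O'Donnell and Servedio \cite{OS} for monotone functions. It also uses the determinant count familiar from online row sampling \cite{CMP}.

\begin{lem}\label{infl}
For $1/4\le p\le3/4$, we have $\Phi'(p)=O(\sqrt r\,L^{3/2})$.
\end{lem}
\begin{proof}
Up to a constant, each term of $\Psi$ has the form
\[
f(S)=\ln\frac{v^TH(\emptyset)^{-1}v}{v^TH(S)^{-1}v}\in[0,\Gamma],\qquad H(S)=t_*I+\sum_{i\in S}a_ia_i^T,
\]
where $a_i$ now stands for either $a_i$ or $\tilde a_i$. These vectors span at most $r+1$ dimensions. With $f_i=f(S+i)-f(S-i)$, we have $\frac d{dp}\E f=\sum_i\E f_i$. Let $\chi_i$ be the indicator of $i\in S$. Let $h_i$ be the indicator of $a_i^TH(S\cap\{1,\ldots,i-1\})^{-1}a_i>1$, which depends only on $\chi_1,\ldots,\chi_{i-1}$.

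If $i\in S$ and $h_i=0$, then $a_i^TH(S-i)^{-1}a_i\le1$, and the Sherman--Morrison formula gives
\[
f_i\le2\,(a_i^TH(S)^{-1}v)^2/(v^TH(S)^{-1}v).
\]
The sum of the right sides over $i\in S$ is at most $2$. Hence $\sum_i\E[(1-h_i)f_i]\le2/p$.

If $i\in S$ and $h_i=1$, the determinant at least doubles when $i$ is added in its turn. Hence $\sum_ih_i\chi_i\le(r+1)\Gamma/\ln2$. The martingale sum $X=\sum_ih_i(\chi_i-p)$ therefore satisfies $\E X^2=(1-p)\,\E\sum_ih_i\chi_i=O(r\Gamma)$, and
\[
\sum_i\E[h_if_i]=\frac{\E[fX]}{p(1-p)}=O(\Gamma\sqrt{r\Gamma}).\qedhere
\]
\end{proof}

\subsection{The average complexity of the whole algorithm}

We can now prove the main results. The expectations include the random choices of the algorithm.

\begin{thm}\label{main1}
Let $(A,b,g)$ and $\eps$ satisfy \eqref{norm}, and suppose that Assumption \ref{signs} holds. Then Algorithm \ref{outer} returns an $\eps$-certificate of infeasibility or an $\eps$-solution of \eqref{lp}, and its expected number of iterations is
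\[
O\big(r^{1/4}L^{9/4}\log^{3/2}m\big),\qquad r=\min\{m,n\}.
\]
\end{thm}
\begin{proof}
Draw the random choices of all outer iterations in advance. Let $\mathcal N_l$ be the number of iterations of the two inner runs for $\pi=2^{-l}$, and let $\mathcal F_l$ be the event that $V_2>V_1$ for these runs. Suppose that
\begin{equation}\label{C}
\PP(\mathcal F_l)\le C\,2^{-l}\qquad\text{for all }l\ge1
\end{equation}
with some $C\ge1$. By Theorem \ref{global}, outer iteration $l\ge2$ is executed only on $\mathcal F_{l-1}$. This event need not be independent of $\mathcal N_l$, so we use H\"older's inequality. By Theorem \ref{innercost}, the expected total is at most
\begin{equation}\label{total}
\sum_{l\ge1}(\E\,\mathcal N_l^4)^{1/4}\min\{1,C2^{1-l}\}^{3/4}=O\big(\sqrt C\,(L\log m)^{3/2}\big).
\end{equation}
Indeed, the bounds on the terms grow like $2^{l/2}$ until $2^l$ reaches $C$, and then decay like $2^{-l/4}$. By Lemmas \ref{fail} and \ref{infl}, \eqref{C} holds with $C=O(\sqrt r\,L^{3/2})$.
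\end{proof}

The factor $r^{1/4}$ enters only because $\Phi$ may have a sharp threshold close to $p=1/2$. For sampled constraints, this can happen for only a few values of $m$.

\begin{thm}\label{main2}
Let $(a_1,b_1),(a_2,b_2),\ldots$ be independent samples from an arbitrary distribution on the unit ball of $\Re^{n+1}$, and let $m$ be independent of them and uniform on $\{2,\ldots,\bar m\}$. Fix $g$ with $\|g\|\le1$ and $\eps=2^{-L}\le1/\max\{\bar m,10\}$, and suppose that Assumption \ref{signs} holds given $m$. Then Algorithm \ref{outer} returns an $\eps$-certificate of infeasibility or an $\eps$-solution, and its expected number of iterations is
\[
O\big(L^2\log^{3/2}\bar m\big).
\]
\end{thm}
\begin{proof}
Theorem \ref{innercost} holds conditionally on $m$ and the data. Hence \eqref{total} remains valid with $\bar m$ in place of $m$, and it suffices to prove \eqref{C} with $C=O(L)$.

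Let $\mu_s=\E[\Psi(\{1,\ldots,s\})-\Psi(\{1,\ldots,s-1\})]\ge0$, so that $\sum_{s\le\bar m}\mu_s\le2\Gamma$. Let $X_{m,p}$ be binomial with parameters $m$ and $p$. The expectation of $\Psi(S)$ over the data depends only on $|S|$. So, for given $m$,
\[
\E[\Phi(p_+)-\Phi(p_-)]=\sum_{s=1}^{\bar m}\mu_s\big[\PP(X_{m,p_-}<s)-\PP(X_{m,p_+}<s)\big].
\]
The brackets are nonnegative. Moreover $\sum_{m\ge0}\PP(X_{m,p}<s)=s/p$, the expected waiting time for $s$ successes. The sum of each bracket over $m$ is thus at most $s/p_--s/p_+\le6\pi\bar m$. Averaging over $m\in\{2,\ldots,\bar m\}$ gives $\E[\Phi(p_+)-\Phi(p_-)]\le24\Gamma\pi$, and Lemma \ref{fail} completes the proof.
\end{proof}

A centrally symmetric distribution is unchanged by a random sign. After scaling the rows, Theorem \ref{main2} therefore covers the programs $\min\{g^Tx:Ax\le b\}$ whose rows $(a_i,b_i)$ are sampled independently from any such distribution. The distribution may be discrete, sparse or arbitrarily ill-conditioned. By Markov's inequality, the expectation for a fixed $m$ is $O(\eta^{-1}L^2\log^{3/2}\bar m)$ for all but a fraction $\eta$ of the values $m\le\bar m$.

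\section{Conclusion}

The two roots of the slack equation place all sign patterns of a linear program, feasible or not, in one primal-dual system. Using this symmetry and random penalty weights, we have obtained an interior-point method which, at inverse polynomial accuracy, takes $\tilde O(r^{1/4})$ iterations on average over the signs for arbitrary coefficients. For a uniformly random number of symmetrically sampled constraints, the average is polylogarithmic.

The bounds grow faster than linearly in $L$, so they do not improve the worst-case bounds when the number of digits is comparable to the dimension. The constants in \eqref{par} were chosen for the proofs, and the method has not been tested numerically. We do not know whether the exponent $1/4$ is optimal, or whether it extends to quadratic and semidefinite programs.

\begin{thebibliography}{99}
\small
\bibitem{AKS} {\sc I. Adler, R.M. Karp and R. Shamir}, {\it A simplex variant solving an $m\times d$ linear program in $O(\min(m^2,d^2))$ expected number of pivot steps}, J. Complexity, 3 (1987), 372--387.
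\bibitem{AM} {\sc I. Adler and N. Megiddo}, {\it A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension}, J. ACM, 32 (1985), 871--895.
\bibitem{AJPY} {\sc K.M. Anstreicher, J. Ji, F.A. Potra and Y. Ye}, {\it Probabilistic analysis of an infeasible-interior-point algorithm for linear programming}, Math. Oper. Res., 24 (1999), 176--192.
\bibitem{BCW} {\sc J.V. Burke, F.E. Curtis and H. Wang}, {\it A sequential quadratic optimization algorithm with rapid infeasibility detection}, SIAM J. Optim., 24 (2014), 839--872.
\bibitem{BCN} {\sc R.H. Byrd, F.E. Curtis and J. Nocedal}, {\it Infeasibility detection and SQP methods for nonlinear optimization}, SIAM J. Optim., 20 (2010), 2281--2299.
\bibitem{CLM} {\sc M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford}, {\it Uniform sampling for matrix approximation}, Proc. ITCS, 2015.
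\bibitem{CMP} {\sc M.B. Cohen, C. Musco and J. Pachocki}, {\it Online row sampling}, Proc. APPROX/RANDOM, 2016.
\bibitem{DLS} {\sc Y.-H. Dai, X.-W. Liu and J. Sun}, {\it A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs}, arXiv:1807.02900, 2018.
\bibitem{DMS} {\sc J.-P. Dedieu, G. Malajovich and M. Shub}, {\it On the curvature of the central path of linear programming theory}, Found. Comput. Math., 5 (2005), 145--171.
\bibitem{DSV} {\sc J.A. De Loera, B. Sturmfels and C. Vinzant}, {\it The central curve in linear programming}, Found. Comput. Math., 12 (2012), 509--540.
\bibitem{DST} {\sc J. Dunagan, D.A. Spielman and S.-H. Teng}, {\it Smoothed analysis of interior-point algorithms: condition number}, arXiv:cs/0302011, 2003.
\bibitem{KLS} {\sc T. Kathuria, Y.P. Liu and A. Sidford}, {\it Unit capacity maxflow in almost $O(m^{4/3})$ time}, Proc. FOCS, 2020.
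\bibitem{LS} {\sc Y.T. Lee and A. Sidford}, {\it Path finding methods for linear programming: solving linear programs in $\tilde O(\sqrt{\rm rank})$ iterations and faster algorithms for maximum flow}, Proc. FOCS, 2014.
\bibitem{MTY} {\sc S. Mizuno, M.J. Todd and Y. Ye}, {\it On adaptive-step primal-dual interior-point algorithms for linear programming}, Math. Oper. Res., 18 (1993), 964--981.
\bibitem{MDK} {\sc M. Mutn\'y, M. Derezi\'nski and A. Krause}, {\it Convergence analysis of block coordinate algorithms with determinantal sampling}, Proc. AISTATS, 2020.
\bibitem{OS} {\sc R. O'Donnell and R.A. Servedio}, {\it Learning monotone decision trees in polynomial time}, SIAM J. Comput., 37 (2007), 827--844.
\bibitem{Ren} {\sc J. Renegar}, {\it A polynomial-time algorithm, based on Newton's method, for linear programming}, Math. Program., 40 (1988), 59--93.
\bibitem{MM} {\it Solving linear programs in truly matrix multiplication time}, arXiv:2612.24403, 2026.
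\bibitem{Todd} {\sc M.J. Todd}, {\it Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems}, Math. Program., 35 (1986), 173--192.
\bibitem{Var} {\sc A. Varchenko}, {\it Bethe ansatz for arrangements of hyperplanes and the Gaudin model}, arXiv:math/0408001, 2004.
\bibitem{Vla} {\sc A. Vladu}, {\it Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices}, Proc. STOC, 2025.
\end{thebibliography}
\end{document}
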